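\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{assumption}{Assumption}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\av}[1]{\langle #1\rangle}

\title{Spike Order and the Limits of Firing Rate Collapse Corrections}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
A clock-driven simulation of a spiking network discards the order of the spikes within each timestep. Perez-Nieves and Goodman traced firing rate collapse to this loss and repaired the population rate by adding random spikes. We ask whether any correction can also recover the spike counts of individual neurons. We study feedforward leaky integrate-and-fire networks of width $n$ on a fixed time interval, with delta synapses, Gaussian weights, subthreshold bias and Poisson inputs. A simulator may use the weights and the input counts in steps of length $h$ in any way. We first show that the critical timestep is $n^{-2}$. Fix $0<\gamma\le 1/10$ and a depth of at least $4\log_2(4/\gamma)$. With probability tending to one as $n\to\infty$, the uncorrected simulator gets every count right if $h\le n^{-2-\gamma}$, while any simulator miscounts at least $n^{1-\gamma}$ output neurons if $h\ge n^{-2+\gamma}$. We then consider small steps that contain many spikes, in sufficiently wide networks whose activity neither vanishes nor explodes. There the best achievable fraction of miscounted neurons at depth $L$ is $h^{2^{-L}}$ up to logarithmic factors, uniformly in $L$, and the uncorrected simulator already attains it.
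\end{abstract}

\section{Introduction}

Spiking neural networks (SNNs) are defined in continuous time but usually trained on a coarse time grid. Perez-Nieves and Goodman \cite{png} observed that the grid lowers firing rates and so spoils initialisation schemes based on continuous-time theory. Their explanation is that excitation and inhibition cancel within a step, although some orders of arrival would have produced a spike. They add the missing spikes at random, using a random walk, a Wiener process or a sampled permutation, and in their experiments this holds the population rate near its target over twenty layers. They leave open what the added randomness does to the response of the network. A loss function depends on which neurons fire, so it is natural to ask whether a better correction could get this right too.

Grid artefacts have long been studied, and there are schemes that avoid them by carrying exact spike times \cite{hansel,morrison}. Rigorous error estimates are recent. Dou, Chen, Lin and Xiao \cite{dou} analyse the Euler--Maruyama scheme for feedforward networks with exponentially decaying synapses. Under regularity assumptions, and on the event that all spike counts match, they obtain mean-square order $h$ up to logarithms at every depth. These are upper bounds for one scheme, with constants that depend on the network. We know of no lower bound that covers all simulators.

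Sensitivity to perturbations is better understood. In random networks of binary units, disagreement on a fraction $d$ of the inputs produces disagreement on about $\sqrt d$ of the outputs \cite{vvs,jsz,jonasson}. This is the known origin of the exponent $2^{-L}$ below. Araya, Datres and Kutyniok \cite{adk} prove an upper bound of this kind, with exponent $2^{-(2L+1)}$, for bit flips in discrete-time SNNs. Closest to our main mechanism is work in physics that attributes the divergence of recurrent inhibitory networks to spikes that change order \cite{mw,ptw}. None of these works determines the timestep that a simulation needs. For the Gaussian networks of Assumption~\ref{as:net} we prove the following.

\begin{itemize}
\item \textbf{The critical timestep is $n^{-2}$.} At fixed depth and large width $n$, a step slightly below $n^{-2}$ makes the uncorrected simulator exact (Theorem~\ref{th:exact}). With a step of $n^{-2+\gamma}$, any simulator miscounts $n^{1-\gamma}$ neurons after $O(\log(1/\gamma))$ layers (Theorem~\ref{th:fail}). The clock must therefore be so fine that essentially no two input spikes ever share a step.
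\item \textbf{Corrections gain at most logarithmic factors when steps contain many spikes.} If the network is wide enough and its activity stays bounded above and below, the optimal error at depth $L$ is $h^{2^{-L}}$ up to logarithms, with constants independent of width and depth (Theorem~\ref{th:dense}). No correction is needed to attain it.
\end{itemize}

\section{Background Theory}

\subsection{Spiking Neural Networks}

We use the leaky integrate-and-fire neuron of \cite{png}, in units where $\tau=1$, $V_r=0$ and $V_{th}=1$.

\begin{assumption}\label{as:net}
Layers $0,\dots,L$ have $n$ neurons each and run on $[0,T]$. Layer $0$ consists of independent Poisson processes of rate $\nu>0$. The weights into layer $l$ are independent $\mathcal N(0,g_l^2/n)$, with deterministic gains $g_l\in[1/K,K]$. Each potential starts at $0$, obeys $\dot v=-v+I$ with $0\le I<1$, and jumps by the weight of each incoming spike. Simultaneous inputs are summed. If then $v\ge1$, the neuron fires and is reset to $0$. There are no delays and no refractory period.
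\end{assumption}

Since $I<1$, every spike occurs at the time of an input spike. Let $N_i(t)$ count the spikes of neuron $i$ in $[0,t]$, and let $\av{\cdot}$ denote the average over a layer. The letters $c,C$ denote positive constants that may change between lines. For a neuron with incoming weights $w_i$ put
\[
Y_i(t)=\int_{[0,t]}e^s\,dN_i(s),\qquad Z=\sum_iw_iY_i,\qquad b(t)=I+(1-I)e^t,\qquad X=Z-b.
\]
We call $Z$ the \emph{drive}. Solving the membrane equation gives the spike times of the neuron:
\begin{equation}\label{eq:spike}
s_0=0,\qquad s_{k+1}=\min\{t>s_k:\ X(t)-X(s_k)\ge e^{s_k}\}.
\end{equation}
As $X(0)=-1$, the first spike occurs when $X$ first reaches $0$. Moreover $X(s_k)=\max_{[0,s_k]}X$, and the neuron fires at most $\sup Z$ times.

\subsection{Simulators}

Divide $(0,T]$ into steps of length $h$, with $T/h$ an integer. A \emph{simulator} is any function of the weights, the number of spikes of each input in each step, and independent random numbers. It returns a guess of $N_j(T)$ for each neuron of layer $L$, and $\Err$ is the fraction of wrong guesses. The three corrections of \cite{png} are simulators in this sense. The \emph{uncorrected} simulator moves each input spike to the end of its step and runs the network. This is the usual update $v\leftarrow e^{-h}v+(1-e^{-h})I+\text{input}$, followed by threshold and reset.

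Our lower bounds compare two inputs with the same observations, as in the coupling of noise used for stochastic differential equations \cite{mgy}. \emph{Run 1} is the true network. \emph{Run 2} has the same weights, but each input spike is redrawn independently and uniformly within its step. Primes refer to run 2.

\begin{lemma}\label{lem:two}
For any simulator, any $\eta>0$ and any property $G$ of a run,
\[
\PP(G,\ \Err<\eta)^2\le\PP(\text{both runs have $G$ and differ in fewer than $2\eta n$ output counts}).
\]
\end{lemma}
\begin{proof}
Given all that the simulator uses, the runs are independent and identically distributed. By Jensen's inequality, the left side is at most the probability that both runs have $G$ and the guess has error below $\eta$ for both.
\end{proof}

\subsection{Gaussian drives}

Given the previous layer, the neurons of a layer are independent, and each drive is a Gaussian process with variance $V(t)=g^2\av{Y(t)^2}$. We measure directions and shifts in weight space in the standardised coordinates $w_i\sqrt n/g$. For a set $S$ of presynaptic neurons put
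\[
\xi_S=\frac1g\sqrt{\frac n{|S|}}\sum_{i\in S}w_i,\qquad H_S=\frac g{\sqrt{n|S|}}\sum_{i\in S}Y_i .
\]
Then $\xi_S$ is standard normal and independent of $Z-\xi_SH_S$. We have $0\le H_S\le\sqrt{V(T)}$, and $H_S\ge g\sqrt{|S|/n}$ once all of $S$ has fired. By Anderson's inequality, removing such independent components from $Z$ can only increase the probability of a symmetric convex event. See \cite{lishao} for this and the other classical inequalities used below. Let $B$ be a standard Brownian motion and put $\ell(d)=3+\log(1/d)$.

\begin{lemma}\label{lem:gauss}
Let the $Y_i$ be any non-decreasing step functions with $Y_i(0)=0$.
\begin{enumerate}
\item[(a)] For every function $f$, $\PP(Z\le f)\ge\PP(B\circ V\le f)$. In particular, for $z>0$, $\PP(\sup_{[0,t]}Z\ge z)\le e^{-z^2/(2V(t))}$.
\item[(b)] If $V(T)\le C$, then $\PP(\sup|Z|\le a)\ge c(a)>0$ for every $a>0$.
\item[(c)] Let $Y_i'$ be a second such family, with the same weights. Suppose that $V(T),V'(T)\le C$ and $\mathrm{Var}(Z(t)-Z'(t))\le Cd$ for all $t$, where $0<d\le1$. Then $\sup|Z-Z'|\le C\sqrt{d\,\ell(d)}$ with probability at least $1-d$.
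\end{enumerate}
\end{lemma}
\begin{proof}
For $s\le t$, monotonicity gives $\mathrm{Cov}(Z(s),Z(t))\ge V(s)$. So (a) follows from Slepian's inequality and the reflection principle. Also $\mathrm{Var}(Z(t)-Z(s))\le V(t)-V(s)$, so $Z$ and $Z-Z'$ have covering numbers at most $1+C/r^2$ at radius $r$. Talagrand's small ball bound then gives (b), with $c(a)=e^{-C/a^2}$ for $a\le1$. Dudley's bound and Gaussian concentration give (c).
\end{proof}

The lemma also applies to increments of $Z$ taken forwards or backwards from a fixed time. We combine it with the following consequence of the reflection principle and the Markov property. For $0<r\le r'\le\sqrt\sigma$,
\begin{equation}\label{eq:bm}
\PP\big(B\ge-r\text{ on }[0,\sigma],\ B\ge r'\text{ on }[g^2r'^2,\sigma]\big)\ge cr/\sqrt\sigma .
\end{equation}

\section{The Critical Timestep}

In this section $L$ is fixed and $n\to\infty$. Constants may depend on all fixed parameters, including $L$. An event holds \emph{with high probability} (whp) if its probability tends to one. It is \emph{negligible} if its probability decays faster than every power of $n$. By Lemma~\ref{lem:gauss}(a) and induction, whp every layer of both runs satisfies
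\begin{equation}\label{eq:mom}
\av{N(T)^4}\le C,\qquad\max_iY_i(T)\le\log n .
\end{equation}
We assume this of every presynaptic layer below.

\subsection{Exact simulation with a fine clock}

\begin{thm}\label{th:exact}
Under Assumption~\ref{as:net}, if $L$ is fixed and $h\le n^{-2}(\log n)^{-9}$, then whp the uncorrected simulator returns every spike count of every layer correctly.
\end{thm}
\begin{proof}
Whp there are at most $Cn$ input spikes and no two share a step. We show by induction over layers that every simulated neuron fires in response to the same input spikes as the true one. Suppose that this holds for the previous layer.

First, adding a non-decreasing function to $X$ cannot delay any spike. Indeed, denote the new quantities by tildes and suppose that $\tilde s_k\le s_k$. Since $X(\tilde s_k)\le X(s_k)$,
\[
\tilde X(s_{k+1})-\tilde X(\tilde s_k)\ge X(s_{k+1})-X(s_k)\ge e^{\tilde s_k},
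\]
so $\tilde s_{k+1}\le s_{k+1}$. Let $\xi=\xi_S$, with $S$ the whole previous layer, and fix the orthogonal coordinates. Each $s_k$ is monotone in $\xi$ and takes at most $Cn$ values. Hence the first $\lceil\log n\rceil$ spike times change at no more than $Cn\log n$ values of $\xi$. Having that many spikes is negligible. So, except with probability $Cnh\log^8n$ plus a negligible term, the spike train is unchanged when $\xi$ moves by $\pm h\log^7n$.

The neuron makes its decisions from the signs of the tests $X(s)-X(r)-e^r$, where $r<s$ are input times or $r=0$. Outside a negligible event, rounding the times changes every test by at most $h\log n$, since the change is Gaussian with mean and standard deviation $O(h)$. Likewise, every test with fewer than $n/\log^5n$ presynaptic spikes in $(r,s]$ is below $-1/2$, since its variance is $O(\log^{-4}n)$. Every other test has slope at least $c/\log^5n$ in $\xi$. Thus all the tests that the neuron actually uses have absolute value at least $ch\log^2n$, and rounding preserves their signs. A union bound over the neurons finishes the proof.
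\end{proof}

\subsection{Approaching the threshold}

We now turn to the converse, whose idea is as follows. Exchanging two input spikes can make a neuron just miss its threshold. Its potential is locally a random walk, so the spike is then late by $k$ input spikes with probability about $k^{-1/2}$. During such a delay about $k$ neurons of the next layer fire. Each may in turn just miss, and the longest of their delays is about $k^2$. Delays should therefore square from layer to layer.

The difficulty is that a deep layer is not Poisson, and a neuron that fires again reuses its weight. The drive is then neither a random walk nor Markov. The next three lemmas supply the random walk estimates that we need.

\begin{lemma}\label{lem:ballot}
Let $Z$ be the drive from any subset of a layer. For $\epsilon>0$, $t\le T$ and $1/n\le r\le1$,
\[
\PP\big(\sup|Z|\le\tfrac14,\ Z(s)\le Z(t)+r\text{ for all }s\le t\big)\ge c\,r^{1+\epsilon}.
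\]
\end{lemma}
\begin{proof}
We may take $\epsilon<1/2$. Put $r_0=r$ and $r_k=r_{k-1}^\epsilon$. Let $J$ be the first index with $r_J\ge r_*$, where $r_*$ is a small constant. List the neurons by their last spike in $[0,t]$, latest first, with those that have none at the end. For $1\le k\le J$, group $k$ consists of the next $\lceil nr_k^2\rceil$ neurons, or as many as remain. Group $J+1$ contains the rest. The drives $Z_k$ of the groups are independent. Put $U_k(s)=Z_k(t)-Z_k(s)$.

For $k\le J$ we require, for all $s\le t$,
\[
U_k(s)\ge-r_{k-1},\qquad U_k(s)\ge r_k\ \text{ if }\mathrm{Var}\,U_k(s)\ge g^2r_k^2,\qquad\sup|Z_k|\le r_k^{1/4}.
\]
The first two conditions hold with probability at least $cr_{k-1}$, by Lemma~\ref{lem:gauss}(a) and \eqref{eq:bm}. By \eqref{eq:mom} and Cauchy--Schwarz, $\mathrm{Var}\,Z_k(T)\le Cr_k$. So the third fails with probability at most $2\exp(-cr_k^{-1/2})$, which is less than half the preceding bound when $r_*$ is small. We also require $\sup|Z_{J+1}|\le r_*/2$, which has probability at least $c$.

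For small $r_*$ these conditions give $\sup|Z|\le1/4$. Given $s$, let $k$ be the last group with a spike in $(s,t]$. All neurons of earlier groups fire in $(s,t]$, so $U_j(s)\ge r_j$ for $j<k$. Hence $\sum_jU_j(s)\ge-r$. The total probability is at least $c^{J+1}r^{1/(1-\epsilon)}$, with $J=O(\log\log(3/r))$. As $\epsilon$ was arbitrary, this proves the lemma.
\end{proof}

Fix $t_1>0$ and a set $S$ of at least $cn$ neurons that fire exactly once, no later than $t_1$. Write $\xi=\xi_S$ and $X^\circ=X-\xi H_S$. On $[t_1,T]$ the function $H_S$ is a constant in $[c,C]$, so $\xi$ moves the path without changing its shape.

\begin{lemma}\label{lem:approach}
Let $t\ge2t_1$. Consider the drive from a set of neurons that contains $S$ and has at least $cnv^{3/2}$ first spikes in $(t-v,t]$ for each $v\in[n^{-3/5},t-t_1]$. For $\epsilon>0$ and $n^{-1/2}\le r\le1$, the following hold with probability at least $cr^{1+\epsilon}$:
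\begin{gather}
X^\circ\le-\tfrac12\text{ on }[0,t_1],\qquad 2\le X^\circ(t)\le\sup X^\circ\le C,\notag\\
X^\circ(s)\le X^\circ(t)+r-(t-s)\quad\text{for }s\in[t_1,t].\label{eq:approach}
\end{gather}
If the set also has $nr^2$ first spikes in $(a,t]$, where $a\ge t_1$, then $+r$ can be replaced by $-r$ for $s\in[t_1,a]$.
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:ballot}, with $r/2$, to the neurons outside $S$. The contribution of $S$ to $X^\circ$ is independent of theirs and constant after $t_1$. It is bounded by $1/4$ with probability at least $c$.

For each $v=2^{-j}(t-t_1)\ge n^{-3/5}$, $j\ge0$, raise the weights of the neurons that first fire in $(t-v,t]$ by equal amounts totalling $Mv$. This shift has norm at most $CMv^{1/4}$, so the sum of the shifts has bounded norm. It adds a bounded non-decreasing function that vanishes on $[0,t_1]$. This function grows by at least $M(t-s)/2$ on $(s,t]$ whenever $s\ge t_1$ and $t-s\ge2n^{-3/5}$. For a large constant $M$ all the stated bounds follow, because $b$ is Lipschitz and $n^{-3/5}=o(r)$. For the last claim, also raise the weights of the neurons that first fire in $(a,t]$ by a total of $2r$. This has norm at most $2/g$.

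By H\"older's inequality, a shift of bounded norm maps an event of probability $p$ to one of probability at least $cp^{1+\epsilon}$.
\end{proof}

\subsection{Local regularity of deep layers}

\begin{lemma}\label{lem:reg}
For each $l\ge1$, $\epsilon\in(0,1/3)$ and $t_0\in(0,T)$, whp layer $l$ has the following properties.
\begin{enumerate}
\item[(a)] At least $cn$ neurons fire exactly once, no later than $t_0$.
\item[(b)] Every interval in $[t_0,T]$ of length $u\ge n^{-1+\epsilon}$ contains at least $cnu^{1+\epsilon}$ first spikes.
\item[(c)] Every interval in $[t_0,T]$ of length $1/n$ contains at most $n^\epsilon$ spikes.
\item[(d)] No neuron fires twice in an interval in $[t_0,T]$ of length $n^{-\epsilon}$.
\end{enumerate}
Layer $0$ whp satisfies (a)--(c) and the following weakening of (d).
\begin{enumerate}
\item[(d$'$)] In each interval in $[t_0,T]$ of length $u\le n^{-\epsilon}$, at most $n^\epsilon(1+nu^2)$ neurons fire more than once.
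\end{enumerate}
\end{lemma}
\begin{proof}
For layer $0$ use Chernoff bounds. Now assume (a)--(c) and (d$'$) for the previous layer, with $t_1=t_0/2$ in place of $t_0$ and a much smaller exponent $\beta$ in place of $\epsilon$. It suffices to estimate probabilities for one neuron. Chernoff's bound and a union bound over polynomially many intervals then give the claims.

(a) For this part we may assume $b(t_0)\le5/4$. With probability at least $c$ we have $\sup|Z-\xi H_S|\le1/8$ and $\xi H_S(T)\in[11/8,3/2]$. Then $X(t_0)\ge0$ and $\sup X<1$, so the neuron fires by $t_0$ and never again.

(b) For an interval $(t-u,t]$, apply Lemma~\ref{lem:approach} with $a=t-u$ and $r^2=cu^{1+\beta}$. On the resulting event, the values of $\xi$ that give $X(t)\in[0,r)$ are negative and bounded, and they form an interval of length at least $cr$. For these values the first spike lies in $(t-u,t]$. This has probability at least $cr^{2+\beta}\ge cu^{1+\epsilon}$. Note that $nu^{1+\epsilon}\ge n^{\epsilon^2}$, so Chernoff's bound applies.

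(d) By (c) for the previous layer and \eqref{eq:mom}, outside a negligible event
\begin{equation}\label{eq:modulus}
|Z(s)-Z(s')|\le n^\beta\max(|s-s'|,1/n)^{1/2}\qquad\text{for all }s,s'\in[t_1,T].
\end{equation}
The drive rises by at least $1$ between two spikes, so they are at least $n^{-2\beta}$ apart.

(c) Put $\rho=n^{-10\beta}$ and $\delta=n^{\beta-1/2}$. Suppose that \eqref{eq:modulus} holds and the neuron fires in $(t,t+1/n]$. Then it does not fire in $(t-2\rho,t]$. Let $\theta=X(s_k)+e^{s_k}$ be the level in force at time $t-2\rho$. We must have
\begin{equation}\label{eq:twoevents}
Z(t)-Z(t-v)\ge-\delta\ \text{ for all }v\le\rho,\qquad\text{and}\qquad|X(t)-\theta|\le\delta .
\end{equation}

In $Z(t)-Z(t-v)$ keep only the last spike of each neuron. By (d$'$), the omitted terms sum to at most $n^\beta(n^{-1/2}+v)$ in absolute value, outside a negligible event. What remains has independent increments, so it can be written $B(\sigma(v))$. The jumps of $\sigma$ are at most $Cn^{\beta-1}$ by (c), and $\sigma(v)\ge n^{-2\beta}v$ for $v\ge n^{-1+\beta}$ by (b). Up to a negligible event, the first condition in \eqref{eq:twoevents} therefore implies
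\[
B(\sigma)\ge-n^{2\beta-1/2}-n^{4\beta}\sigma\qquad\text{for all }\sigma\le n^{-12\beta}.
\]
Brownian motion stays above $-a-\mu\sigma$ on $[0,\sigma_0]$ with probability at most $Ca(\mu+\sigma_0^{-1/2})$. Here this is $n^{-1/2+O(\beta)}$.

By (b) and (d$'$), at least $n\rho^2$ neurons first fire in $(t-2\rho,t-\rho]$ and do not fire in $(t-\rho,t]$. Their weights affect neither $\theta$ nor the first condition. Given all other weights, $X(t)$ is Gaussian with variance at least $c\rho^2$, so the second condition has conditional probability at most $C\delta/\rho$. The neuron thus fires in $(t,t+1/n]$ with probability at most $n^{-1+O(\beta)}$.
\end{proof}

\subsection{Propagation of order inversions}

A delay alone need not grow, since a common delay of all neurons is simply passed on. We track a disagreement about order instead. A layer has an \emph{inversion of size $m$ on $[a,a']$} if it contains sets $\mathcal A,\mathcal B$ of $m$ neurons each such that:
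\begin{itemize}
\item in run 1, each neuron of $\mathcal A$ first fires in $[T/2,a]$, and no neuron of $\mathcal B$ fires in $[0,a']$;
\item in run 2, whenever some neuron of $\mathcal A$ has fired, all of $\mathcal B$ has fired.
\end{itemize}

Inversions arise as follows. Write the standardised weights of a neuron as $\omega+\zeta p$, where $p$ is a unit vector and $\omega\perp p$. Suppose that $p$ contributes a non-positive function to the drive in run 2, and fix a constant $\zeta_0$. Call an event for $\omega$ \emph{pivotal} for $[a,a']$ if, on this event and in run 1, the neuron first fires in $[T/2,a]$ when $\zeta-\zeta_0\in[1,2]$, and is silent on $[0,a']$ when $\zeta-\zeta_0\in[-2,-1]$.

The first spike time in run 2, possibly infinite, is non-decreasing in $\zeta$. Let $\theta$ be a median of its value at $\zeta_0$, conditional on the pivotal event. A pivotal neuron has \emph{type $\mathcal A$} if that value is at least $\theta$ and $\zeta-\zeta_0\in[1,2]$. It has \emph{type $\mathcal B$} if that value is at most $\theta$ and $\zeta-\zeta_0\in[-2,-1]$. If the pivotal event has probability $\pi$, each type has probability at least $c\pi$. Any $m$ neurons of each type form an inversion. This argument does not require the two runs to be close.

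From now on $t_1=T/4$, and $S$ is the set given by Lemma~\ref{lem:reg}(a) in run 1.

\begin{lemma}\label{lem:seed}
Let $0<\gamma\le1/10$, $h\ge n^{-2+\gamma}$, $\kappa=n^{-\gamma/4}$ and $u=n^{-1+\gamma/4}$. Whp layer $1$ has an inversion of size $1$ on an interval of length $u$ that starts in $[T-2\kappa,T-\kappa]$.
\end{lemma}
\begin{proof}
Call inputs $i,j$ a \emph{swap} if each fires exactly once, at times $t<\bar t<t+n^{-2+\gamma}$ that lie in one step and in $[T-2\kappa,T-\kappa]$, and their order is reversed in run 2. The number of swaps has mean and variance of order $n^{3\gamma/4}$. Let $F$ be the set of other inputs that fire in $(t,\bar t+u]$. Discard the swap if $|F|>2\nu nu$, if a member of $F$ has two spikes within $n^{-1/4}$ of $t$, or if $[t,\bar t]$ contains a third spike. A swap is discarded with probability $o(1)$. So whp $cn^{3\gamma/4}$ swaps remain, and their intervals $W=[t,\bar t)$ are disjoint.

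Fix one of them and put $r=n^{-1/2}$. Apply Lemma~\ref{lem:approach} to the inputs outside $F\cup\{i,j\}$. Independently, by \eqref{eq:bm}, with probability at least $cr/\sqrt u$ the contribution of $F$ stays at most $r$ above its value at $t$ throughout $[t,\bar t+u]$. This contribution is constant on $[t-n^{-1/4},t]$ and, outside a negligible event, is $o(n^{-1/4})$ everywhere. Its effect before $t$ is therefore absorbed by the term $t-s$ in \eqref{eq:approach}. Thus, leaving out $i$ and $j$, we have $X^\circ\le X^\circ(t)+r$ on $[t_1,\bar t+u]$.

Let $p$ be proportional to $\mathbf 1_{\{i\}}-e^T\mathbf 1_{\{j\}}$. Its contribution in run 2 is non-positive. In run 1 it is zero before $W$, a constant $\lambda$ of order $r$ on $W$, and negative afterwards. Restrict the other coordinate in the plane of $w_i,w_j$ to $[-1,1]$, so that it changes $X$ by $O(r)$. Take $\zeta_0$ large, and require $\xi$ to be such that $|\max_WX|<\lambda$ at $\zeta=\zeta_0$. This has probability at least $cr$ and makes $\xi$ negative. For $|\zeta-\zeta_0|\le2$ we then have
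\[
\max_WX>-3\lambda,\qquad X\le-4\lambda\ \text{ on }[0,\bar t+u]\setminus W .
\]
This event is pivotal for $[\bar t,\bar t+u]$, and $\pi\ge cn^{-1-\gamma/8-\epsilon}$ for any fixed $\epsilon>0$.

The values of $\lambda$ for different swaps agree up to a factor $1+o(1)$. By the last display, a neuron can have a type for at most one swap. The number of swaps with a neuron of type $\mathcal A$ among the first $n/2$ is therefore a sum of negatively correlated indicators, and whp it is at least $cn^{5\gamma/8-\epsilon}$. Each remaining neuron has type $\mathcal B$ for one of these swaps with probability at least $cn^{-1+\gamma/2-2\epsilon}$. Take $\epsilon<\gamma/4$.
\end{proof}

\begin{lemma}\label{lem:grow}
Fix $\delta,\epsilon>0$. Suppose that layer $l\ge1$ has an inversion of size $m$ on $W=[a,a+u]$, where $1\le m\le n^{1-\delta}u$. Let $u\le u'\le n^{-\delta}$ and $a+u+u'\le T$. Then whp layer $l+1$ has an inversion on $[a+u,a+u+u']$ of any prescribed size
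\[
1\le m'\le n^{-\epsilon}u\sqrt{mn/u'} .
\]
\end{lemma}
\begin{proof}
Use Lemma~\ref{lem:reg} for layer $l$ in run 1, with an exponent $\beta$ much smaller than $\delta$ and $\epsilon$. Put $t=a+u/2$ and $r=n^{-\beta}\sqrt u$. Each half of $W$ contains at least $nr^2$ first spikes. Let $F$ be the set of neurons that fire in $(t,a+u+u']$. Then $|F|\le Cn^{1+\beta}u'$, and no member of $F$ has a second spike within $n^{-\beta}/2$ of $t$.

The neurons outside $F$ satisfy the hypotheses of Lemma~\ref{lem:approach}. Indeed, removing $F$ loses no first spike in $(t-v,t]$ if $v\le n^{-\beta}/2$, and $|F|=o(nv^{3/2})$ otherwise. Apply that lemma, including its last claim. Independently, by \eqref{eq:bm}, with probability at least $cr/\sqrt{n^\beta u'}$ the contribution of $F$ stays at least $r$ below its value at $t$ throughout $[a+u,a+u+u']$. This contribution is constant on $[t-n^{-\beta}/2,t]$ and, outside a negligible event, is $o(n^{-\beta})$ everywhere. So the term $t-s$ again absorbs its effect before $t$. With probability at least $n^{-O(\beta)}u/\sqrt{u'}$ we obtain
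\begin{gather*}
X^\circ\le-\tfrac14\text{ on }[0,t_1],\qquad1\le X^\circ(t)\le\max_WX^\circ\le C,\\
X^\circ\le X^\circ(t)-r\ \text{ on }[t_1,a+u+u']\setminus W .
\end{gather*}

Let $p$ be proportional to $\mathbf 1_{\mathcal A}-(\log n)\mathbf 1_{\mathcal B}$, which is orthogonal to $\mathbf 1_S$. By \eqref{eq:mom} and the definition of an inversion, its contribution in run 2 is non-positive. In run 1 it contributes at least $\lambda=c\sqrt{m/n}/\log n$ on $W$. Everywhere it contributes at most $C\sqrt{m/n}\log n=o(r/\log n)$ in absolute value.

The event $|\zeta|>\log n$ is negligible. So the displayed bounds hold at $\zeta=0$ up to errors $o(r)$, with probability of the same order. Now require $\xi$ to be such that $|\max_WX|<\lambda$ at $\zeta=0$. This has probability at least $c\lambda$. For $|\zeta|\le2$ the path is then negative on $[0,a+u+u']\setminus W$. On $W$ it reaches $0$ if $\zeta\ge1$ and stays negative if $\zeta\le-1$. The event is pivotal with $\zeta_0=0$, and
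\[
n\pi\ge n^{-O(\beta)}u\sqrt{mn/u'} .
\]
For small $\beta$ we have $n\pi/m'\to\infty$, so whp there are $m'$ neurons of each type.
\end{proof}

\begin{thm}\label{th:fail}
Under Assumption~\ref{as:net}, fix $0<\gamma\le1/10$ and $L\ge4\log_2(4/\gamma)$. If $h\ge n^{-2+\gamma}$, then any simulator has $\Err\ge n^{-\gamma}$ whp.
\end{thm}
\begin{proof}
Start from Lemma~\ref{lem:seed} and apply Lemma~\ref{lem:grow} repeatedly, with $\delta=\gamma/8$ and $\epsilon=\gamma/16$. Put $\bar u=\kappa/(2L)$.

First keep $m=1$ and take $nu'=\min\{(nu)^{3/2},n\bar u\}$. This is allowed because $n^{-\epsilon}(nu)^{1/4}\ge1$. After at most $\lceil\log_{3/2}(4/\gamma)\rceil$ layers the length is $\bar u$, and at least $\log_2(4/\gamma)$ layers remain.

Next keep $u'=\bar u$ and take $m'=\lfloor n^{-\delta}\sqrt{mn\bar u}\rfloor$, which preserves $m\le n^{1-2\delta}\bar u$. In the last layer, choose $u'$ instead so that the interval ends at $T$. Then $\kappa/3\le u'\le2\kappa$, and the same $m'$ is allowed. After $j\ge\log_2(4/\gamma)$ steps of this second kind,
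\[
m\ge c\,(n^{1-2\delta}\bar u)^{1-2^{-j}}\ge cn^{1-3\gamma/4}\ge2n^{1-\gamma}.
\]

In run 1, all of the final set $\mathcal A$ fires and all of $\mathcal B$ is silent on $[0,T]$. In run 2, either all of $\mathcal B$ fires or all of $\mathcal A$ is silent. So whp the runs differ in at least $2n^{1-\gamma}$ counts. Lemma~\ref{lem:two} completes the proof.
\end{proof}

\section{Many Spikes per Timestep}

Firing rate collapse matters most when $nh$ is large. In this regime we determine the optimal error at every depth. In this section and in the Supplementary Materials, constants depend only on $I,\nu,T$ and $K$. A silent network is trivial to simulate, so we need an event expressing that the initialisation has worked:
\[
G_L=\big\{\av{N(T)}\ge1/K\text{ and }\av{N(T)^4}\le K\text{ in each of the layers }0,\dots,L-1\big\}.
\]

\begin{thm}\label{th:dense}
Under Assumption~\ref{as:net} there are constants $c,C,h_0$, independent of $n$ and $L$, with the following property. Let $h\le h_0$, $n\ge Ch^{-1}\log(1/h)$ and $x=2^{-L}\log(1/h)$.
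\begin{enumerate}
\item[(a)] The uncorrected simulator satisfies $\EE[\Err\,\mathbf 1_{G_L}]\le C(1+x)^3h^{2^{-L}}$.
\item[(b)] If also $n\ge C^{2^L}$, any simulator satisfies $\PP\big(G_L,\ \Err<c(1+x)^{-1/2}h^{2^{-L}}\big)\le1/2$.
\end{enumerate}
\end{thm}
\begin{proof}
See Supplementary \ref{s:upper} and \ref{s:lower}.
\end{proof}

For fixed depth and any fixed positive gains, $G_L$ holds whp once $K$ is large enough. This follows by induction from Lemma~\ref{lem:gauss}(a) and the fact that a neuron fires if $Z(T)\ge b(T)$. If the gains are tuned to a target rate, which is the aim in \cite{png}, a single $K$ serves for all depths.

\begin{prop}\label{pr:cal}
Given $I,\nu,T$ there is $K$ such that, for every $L$, one can choose gains $g_l(n)\in[1/K,K]$ for which, as $n\to\infty$, $\PP(G_L)\to1$ and $\av{N(T)}\to\nu T$ in probability in every layer.
\end{prop}
\begin{proof}
See Supplementary \ref{s:cal}.
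\end{proof}

Suppose that $\PP(G_L)\ge0.9$, and that we want $\Err\le\eta$ with probability $3/4$. Within the range of Theorem~\ref{th:dense}, the boundary between possible and impossible lies at
\[
h=\eta^{(1+o(1))2^L}\qquad(\eta\to0),
\]
uniformly in $L$. Each additional layer requires the timestep to be squared, with or without a correction.

\section{Discussion and Conclusions}

The corrections of \cite{png} were designed to restore population rates, and nothing here contradicts their success at that task. Our results show that this success cannot extend to individual neurons. The lower bounds come from missing information, so they apply equally to learned corrections and to simulators of unlimited cost. They hold even if the simulator is only asked which neurons fire at all. For the deep networks of Theorem~\ref{th:fail}, a faithful clock needs $n^{2-\gamma}$ steps, although the input contains only $O(n)$ spikes.

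There are several limitations. The constants are far from sharp, so the theorems give scaling laws and no numerical prediction at a step of $1$ms. We have assumed Gaussian weights and instantaneous synapses, and trained networks may behave differently. The inversions in Theorem~\ref{th:fail} are placed near the end of the interval, which simplifies the proof. Finally, the squaring of delays suggests that at a given depth $L$ the counts stop being exact at $h=n^{-2+2^{-L}}$. We have proved only that the exponent tends to $-2$ as $L$ grows.

\newpage
\noindent\textbf{\Large Supplementary Materials}
\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}

\section{Proof of Theorem \ref{th:dense}(a)}\label{s:upper}

We compare the neuron with one that ignores overshoots. For a step function $z$ put
\[
T_k(z)=\min\Big\{t:\ z(t)\ge b(t)+\sum_{1\le j<k}e^{T_j(z)}\Big\},\qquad\Phi_t(z)=\#\{k:T_k(z)<t\}.
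\]
Then $\Phi_t(z)\le\sup z^+$. By induction on $k$, we have $\Phi_t(z)\le\Phi_t(y)$ if $z\le y$ wherever $z\ge1$.

Let $M=\sup Z$, and let $J$ be the largest absolute jump of $Z$. By \eqref{eq:spike}, $s_k$ is the first time that $X\ge\sum_{1\le j<k}(e^{s_j}+o_j)$, where the overshoots $o_j$ lie in $[0,J]$. Their sum is at most $MJ$. Also, any level reached by $X$ at time $t$ is reached by $X+J$ before $t$. The same induction gives
\begin{equation}\label{eq:sandwich}
\Phi_t(Z-MJ)\le N(t-)\le N(t)\le\Phi_t(Z+J).
\end{equation}

\begin{lemma}\label{lem:stable}
Let $Z,Z'$ be Gaussian drives of bounded variance, coupled in any way, and let $D=\sup|Z-Z'|$. For $0<\delta\le1/2$ put $p=\PP\big(D+(1+M+M')(J+2D)>\delta\big)$. Then, for every $t$,
\[
\EE(N(t)-N'(t))^2+\EE(N(t)-N(t-))^2\le C\delta\sqrt{\log(1/\delta)}+C\sqrt p .
\]
\end{lemma}
\begin{proof}
The exceptional event contributes $C\sqrt p$, by Cauchy--Schwarz. Outside it, \eqref{eq:sandwich} and $J'\le J+2D$ place all three counts between $\Phi_t(Z-\delta)$ and $\Phi_t(Z+\delta)$.

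Let $a$ be the first time that $V(a)\ge v_0:=1/(16\log(1/\delta))$. The event that $Z$ reaches $1/2$ before $a$ has probability at most $\delta^2$, so it contributes $C\delta$. If there is no such $a$, we are done. Otherwise put $H(s)=\mathrm{Cov}(Z(s),Z(a))/\sqrt{V(a)}$ and $\lambda=\delta/\sqrt{v_0}\le2$. Then $H\ge0$, and $\lambda H\ge\delta$ from time $a$ on. Outside the two excluded events, the counts lie between $\Phi_t(Z-\lambda H)$ and $\Phi_t(Z+\lambda H)$. With $\chi=Z(a)/\sqrt{V(a)}$, the expected squared difference of these bounds is at most
\[
\EE\big[\Phi_t(Z+\lambda H)^2-\Phi_t(Z-\lambda H)^2\big]=2e^{-\lambda^2/2}\,\EE\big[\Phi_t(Z)^2\sinh(\lambda\chi)\big]\le C\lambda .\qedhere
\]
\end{proof}

In the rest of this section primes refer to the simulated network. For layer $l$ define
\[
d_l=\min\Big\{1,\ \max\Big(\tfrac1n,\ \sup_t\av{(N(t)-N'(t))^2},\ \sup_t\av{(N(t)-N(t-))^2}\Big)\Big\}.
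\]
The function $\psi(d)=\sqrt d\,\ell(d)^{3/2}$ is increasing and concave on $[0,1]$. We claim that, on $G_l$,
\begin{equation}\label{eq:rec}
\EE[d_l\mid\text{earlier layers}]\le C\psi(d_{l-1}).
\end{equation}

We may assume that $d=d_{l-1}$ is small. Since $Y(t)=e^tN(t)-\int_0^te^sN(s)\,ds$, both $Z(t)-Z'(t)$ and $Z(t)-Z(t-)$ have variance at most $Cd$. By Lemma~\ref{lem:gauss}, except with probability $Cd$, we have $D,J\le C\sqrt{d\ell(d)}$ and $M,M'\le C\sqrt{\ell(d)}$. Lemma~\ref{lem:stable} with $\delta=C\sqrt d\,\ell(d)$ bounds both expected squared differences by $C\psi(d)$ at each $t$.

Each squared difference is a linear combination of three non-decreasing processes $f$, such as $NN'$, with $\EE f(T)^2\le C$. Gaussian symmetrisation and Lemma~\ref{lem:gauss}(a) give $\EE\sup_t|\av{f(t)}-\EE f(t)|\le C/\sqrt n\le C\psi(d)$. This proves \eqref{eq:rec}.

Put $e_l=\EE[d_l\mathbf 1_{G_l}]$, where $G_0$ is the sure event. Jensen's inequality gives $e_l\le C\psi(e_{l-1})$. To bound $e_0$, write the squared count of an input in one step as $k+k(k-1)$. By the Poisson exponential moment, the expected maximum of $\av k$ over all steps is at most $C(h+n^{-1}\log(T/h))\le Ch$. The expected sum of $\av{k(k-1)}$ over all steps is $T\nu^2h$. Hence $e_0\le Ch$.

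Let $x_l=2^{-l}\log(1/h)$. If $e_{l-1}\le A(1+x_{l-1})^3e^{-x_{l-1}}$ with $A\ge1$, then
\[
e_l\le C\sqrt A\,(1+2x_l)^{3/2}(3+2x_l)^{3/2}e^{-x_l}\le A(1+x_l)^3e^{-x_l},
\]
provided $A\ge216C^2$. As $\Err\le d_L$, part (a) follows. \qed

\medskip
Comparing the true network with itself, we have $d_0=1/n$. The same recursion then gives, with $y_l=2^{-l}\log n$,
\begin{equation}\label{eq:atoms}
\EE\Big[\mathbf 1_{G_l}\min\big\{1,\sup_t\av{(N(t)-N(t-))^2}\big\}\Big]\le A(1+y_l)^3e^{-y_l}\quad\text{in layer }l.
\end{equation}

\section{Proof of Theorem \ref{th:dense}(b)}\label{s:lower}

To keep the constants independent of depth, we follow the first neurons to fire in each layer. Let $\alpha(t)$ be the fraction of the presynaptic layer that has fired by time $t$. Under the bounds in $G_L$, H\"older's inequality gives $\alpha(T)\ge K^{-5/3}$ and $V(t)\le C\sqrt{\alpha(t)}$. By Lemma~\ref{lem:gauss}(a) we can fix $q>0$ so small that $4q<K^{-5/3}$ and
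\begin{equation}\label{eq:q}
\PP\big(|Z(t)|\ge\tfrac12\text{ for some $t$ with }\alpha(t)\le4q\big)\le2e^{-c/\sqrt q}\le q/2 .
\end{equation}

A neuron is \emph{early} in a run if it fires at a time when at most $4qn$ neurons of the previous layer have fired in that run. It is \emph{split} if it is early in one run and never fires in the other. A layer is \emph{good} if it satisfies the bounds in $G_L$, at most $qn$ of its neurons are early, and at most $qn$ fire at any one instant.

\begin{lemma}\label{lem:amp}
If layer $l\ge1$ is good in both runs and has $m\ge1$ split neurons, then each neuron of layer $l+1$ is split with conditional probability at least $c\sqrt{m/n}$.
\end{lemma}
\begin{proof}
By symmetry, assume that a set $A$ of at least $m/2$ neurons is early in run 1 and silent in run 2. Let $a_0$ be the latest first spike in $A$. Every neuron that has fired by $a_0$ is early, so $\alpha(a_0)\le q$. Let $a$ be the first time that $\alpha(a)\ge2q$, so that $\alpha(a)\le3q$. In run 1, let $E$ be the set of neurons that first fire in $(a_0,a]$, and $F$ the set of those that have not fired by $a$. Write
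\[
Z=R+\xi_AH_A+\xi_EH_E+\xi_FH_F,\qquad Z'=R'+\xi_EH_E'+\xi_FH_F' .
\]
All the functions $H$ are bounded by a constant $M$. Since $H_E=0$ on $[0,a_0]$, we have $H_A\ge\kappa H_E$ with $\kappa=g\sqrt{|A|/n}/M$. Also $H_E(a)\ge g\sqrt q$ and $H_F(a)=0$. Finally, $H_F\ge gq$ where $\alpha>4q$, and $H_F'\ge gq$ where $\alpha'>4q$.

Take $M$ large. By \eqref{eq:q} and Anderson's inequality, with probability at least $1/2$ we have $|R|,|R'|\le M$ everywhere and $|R|<1/2$ where $\alpha\le4q$. Put $\Lambda=(b(T)+M+1)/(g\sqrt q)$ and restrict to
\[
|\xi_A|\le\frac1{2M},\qquad0\le\xi_E\le\Lambda,\qquad\xi_F\le-\frac{M+1+\Lambda M}{gq}.
\]
Then $Z<0$ where $\alpha>4q$, and $Z'<0$ where $\alpha'>4q$. In each run the neuron is therefore early or silent.

At $\xi_A=0$, it is silent in run 1 when $\xi_E=0$ and fires when $\xi_E=\Lambda$. Let $\theta\in[0,\Lambda]$ be the critical value. With probability at least $c\kappa$, the variable $\xi_E$ lies in $[0,\Lambda]$ and $|\xi_E-\theta|<\kappa/(4M)$. Since $H_A\ge\kappa H_E$, the neuron then fires in run 1 if $\xi_A\ge1/(4M)$ and is silent if $\xi_A\le-1/(4M)$. Run 2 does not depend on $\xi_A$, so one of these two ranges splits the neuron.
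\end{proof}

\begin{lemma}\label{lem:first}
Under the conditions of Theorem~\ref{th:dense}, outside an event of probability $0.05$ for the two inputs, the following holds. If $G_1$ holds, each neuron of layer $1$ is split with conditional probability at least $c\sqrt{h/\log(1/h)}$.
\end{lemma}
\begin{proof}
Let $s$ be a multiple of $h$ in $[\bar s/2,\bar s]$, where $\bar s=\min(T/5,q/(2\nu))$. Among the inputs that fire exactly once, let $S_1,S_2,S_3$ be those that do so in $(0,s]$, $(2s,3s]$ and $(3s,4s]$. With probability $0.99$ each set has size at least $cn$ and $\alpha(4s)=\alpha'(4s)\le4q$. Let $X^\circ$ and $X^{\circ\prime}$ be the two paths with $\xi_{S_1}$ set to zero.

\emph{Step 1: confining the maximum.} Let $\Omega$ be the event that both paths are at most $-1/2$ outside $(2s,4s)$ and that their maxima $\mu,\mu'$ lie in $[1,C]$. Remove also the components along $S_2$ and $S_3$ from the drives. As above, with probability at least $1/2$ both remainders are bounded by $M$ everywhere and by $1/2$ on $[0,4s]$. Taking $\xi_{S_2}$ in a suitable bounded interval and $\xi_{S_3}$ sufficiently negative then gives $\Omega$. So $\Omega$ has conditional probability at least a constant $\beta>0$.

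\emph{Step 2: the maximum avoids the grid.} Let $t^*$ be the first maximiser of $X$ on $[s,T]$. On $\Omega$ it also maximises $X^\circ$. Shift the input of run 1 cyclically by $u\in[0,h)$, which preserves its law. The new path satisfies $X_u(t+u)=e^uX(t)+\text{constant}$ for $t\le T-u$. So if $t^*\in(2s,4s)$, then $t^*+u$ is the first maximiser of $X_u$ on $[2s,T]$. Averaging over $u$ shows that $t^*$ lies in $(2s,4s)$ and within $\eta h$ of the grid with probability at most $2\eta$. Take $\eta=\beta/800$. By Markov's inequality, with probability $0.99$ over the inputs, the conditional probability of this event is at most $\beta/4$.

\emph{Step 3: separating the maxima.} For each step $j$ in $(2s,4s]$, choose a set $P_j$ of $k=\lceil cnh\rceil$ inputs that fire exactly once, in the first $\eta h$ of the step in run 1 and in the last $\eta h$ in run 2. Choose $Q_j$ likewise with the runs exchanged. Since $nh\ge C\log(1/h)$, all these sets exist with probability $0.99$.

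Let $p_j$ be the unit vector with entries proportional to $e^{-t_i}$ on $P_j$ and $-e^{-t_i}$ on $Q_j$, where $t_i$ is the spike time in run 1. Its contribution in run 1 vanishes outside step $j$. It attains its maximum $\lambda_j\asymp\sqrt h$ at all points of the step farther than $\eta h$ from the grid. Its contribution in run 2 lies in $[-\lambda_j,3h\lambda_j]$.

Put $\epsilon=(\log(1/h))^{-1/2}$ and $\delta=\epsilon\min_j\lambda_j/3$. The coordinates along all the $p_j$ are at most $2/\epsilon$, except with probability $Th\le\beta/4$. So with probability at least $\beta/2$ this bound holds, $\Omega$ holds and $t^*$ avoids the grid.

On the part of this event where $|\mu-\mu'|<\delta$, translate the weights by $\epsilon p_j$, where step $j$ contains $t^*$. This raises $\mu$ by $\epsilon\lambda_j$ and $\mu'$ by at most $3h\epsilon\lambda_j$, so afterwards $\mu-\mu'\ge\delta$. The maximiser stays in step $j$, so the images for different $j$ are disjoint. The Gaussian density falls by a factor of at most $e^3$. Hence, with probability at least $e^{-3}\beta/4$, we have $|\mu-\mu'|\ge\delta$ and the bounds defining $\Omega$ hold up to $O(\sqrt h)$.

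\emph{Step 4: placing the threshold.} This event is independent of $\xi_{S_1}$. On it, and for $\xi_{S_1}\le0$, the neuron is early or silent in each run. It fires in run 1 exactly when $\xi_{S_1}\ge-\mu/H_{S_1}(T)$, and similarly in run 2. Since $|H_{S_1}(T)-H'_{S_1}(T)|\le Ch$, the two critical values are bounded and differ by at least $c\delta$. Between them the neuron is split.
\end{proof}

We now prove part (b). Work on the event that $G_L$ holds in both runs. By \eqref{eq:atoms} and $n\ge C^{2^L}$, the probability that more than $qn$ neurons of some layer fire together in either run is at most $0.02$. By \eqref{eq:q}, the probability that some layer has more than $qn$ early neurons is at most $2Le^{-cn}$.

Let $f_l$ be the fraction of split neurons in layer $l\ge1$, and put $f_0=h/\log(1/h)$. The binomial counts given by Lemmas~\ref{lem:amp} and~\ref{lem:first} have means at least $c\sqrt n$. So $f_l\ge c\sqrt{f_{l-1}}$ for all $l\le L$, except with a further probability $0.05+Le^{-c\sqrt n}$. Since $L\le\log_2\log n$, the exceptional probabilities total less than $1/4$. Outside these events,
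\[
f_L\ge c^2f_0^{2^{-L}}\ge c^2\,(2(1+x))^{-1/2}h^{2^{-L}} .
\]
Split neurons have different counts in the two runs, so Lemma~\ref{lem:two} applies. \qed

\section{Proof of Proposition \ref{pr:cal}}\label{s:cal}

All limits are in probability. We show by induction on the layer that $\av{N(T)}\to\nu T$, that $\av{N(T)^4}\le K_1$ whp, and that the kernels $\av{Y(s)Y(t)}$ of two independent copies of the network differ uniformly by $o(1)$. The constant $K_1$ is fixed below.

Given the previous layer, the neurons are independent and have bounded moments, so these averages are within $o(1)$ of their conditional means. For the kernel this holds uniformly: cut $[0,T]$ into boundedly many intervals on which $\EE Y(t)^2$ varies little, and use monotonicity. This also proves the claims for layer $0$.

By induction, $\av{Y(T)^2}$ in the previous layer is within $o(1)$ of a deterministic $y_n\in[\nu T,e^{2T}\sqrt{K_1}]$. Put $g=\sigma/\sqrt{y_n}$, and let $\mu(\sigma)$ be the conditional mean count. We have
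\[
\frac{(Z(T)-b(T))^+}{e^T+J}\le N(T)\le\sup Z ,
\]
where the largest jump $J$ tends to $0$ by \eqref{eq:atoms} and Lemma~\ref{lem:gauss}(c). So $c\sigma-C-o(1)\le\mu(\sigma)\le C\sigma+o(1)$, with constants depending only on $I$ and $T$. The function $\sigma\mapsto\EE\min(\mu(\sigma),2\nu T)$ is continuous. It therefore equals $\nu T$ at some point of an interval $[\sigma_-,\sigma_+]$, with $\sigma_->0$, that depends only on $I,\nu,T$. Choose this point.

By Lemma~\ref{lem:gauss}(a), the conditional fourth moment is at most $8\sigma_+^4+o(1)$. Take $K_1$ larger than $8\sigma_+^4$ and the fourth moment of an input count. Then $K_1$ and the range of the gains do not depend on the layer.

Finally, take two independent copies of the previous layer. Cut $[0,T]$ into boundedly many intervals on which both variances change by at most $r$. By Lemma~\ref{lem:gauss}(c), with probability $1-2r$ both drives oscillate by at most $C\sqrt{r\ell(r)}$ on these intervals. Their covariance matrices at the left endpoints differ by $o(1)$, and so do the square roots of these matrices. Letting $r\to0$ slowly, we can couple the drives so that $\sup|Z-Z'|\to0$.

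By Lemma~\ref{lem:stable}, the conditional mean counts and conditional kernels of the two copies then differ by $o(1)$. This gives the claim about kernels. It also shows that $\mu$ concentrates, and by the choice of $\sigma$ it concentrates at $\nu T$. \qed

\begin{thebibliography}{99}
\bibitem{png} N. Perez-Nieves and D. F. M. Goodman. Spiking network initialisation and firing rate collapse. arXiv:2305.08879, 2023.
\bibitem{hansel} D. Hansel, G. Mato, C. Meunier and L. Neltner. On numerical simulations of integrate-and-fire neural networks. \emph{Neural Computation} 10, 1998.
\bibitem{morrison} A. Morrison, S. Straube, H. E. Plesser and M. Diesmann. Exact subthreshold integration with continuous spike times in discrete-time neural network simulations. \emph{Neural Computation} 19, 2007.
\bibitem{dou} X. Dou, F. Chen, K. K. Lin and Z.-C. Xiao. Numerical analysis for leaky-integrate-fire networks under Euler--Maruyama. arXiv:2603.10854, 2026.
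\bibitem{vvs} C. van Vreeswijk and H. Sompolinsky. Chaotic balanced state in a model of cortical circuits. \emph{Neural Computation} 10, 1998.
\bibitem{jsz} J. Jonasson, J. E. Steif and O. Zetterqvist. Noise sensitivity and stability of deep neural networks for binary classification. arXiv:2308.09374, 2023.
\bibitem{jonasson} J. Jonasson. Annealed correlation and quenched noise sensitivity in biased deep neural networks. arXiv:2610.27983, 2026.
\bibitem{adk} E. Araya, M. Datres and G. Kutyniok. Random spiking neural networks are stable and spectrally simple. arXiv:2511.00904, 2025.
\bibitem{mw} M. Monteforte and F. Wolf. Dynamic flux tubes form reservoirs of stability in neuronal circuits. \emph{Physical Review X} 2, 2012.
\bibitem{ptw} M. Puelma Touzel and F. Wolf. Statistical mechanics of phase-space partitioning in large-scale spiking neuron circuits. arXiv:1703.05205, 2017.
\bibitem{mgy} T. M\"uller-Gronbach and L. Yaroslavtseva. Sharp lower error bounds for strong approximation of SDEs with discontinuous drift coefficient by coupling of noise. arXiv:2010.00915, 2020.
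\bibitem{lishao} W. V. Li and Q.-M. Shao. Gaussian processes: inequalities, small ball probabilities and applications. \emph{Handbook of Statistics} 19, 2001.
\end{thebibliography}

\end{document}
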